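\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\surp}{\mathrm{Surp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{A Snitch and a Chase: Asymptotically Optimal Surprise\\ in Fair Games with I.I.D.\ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Earlier work tunes the reward of a ``Game Changer'', such as the Golden Snitch, inside a fixed scoring system. We optimize the whole game instead. Two teams produce i.i.d.\ performance margins with a known law. The designer may use any rule for ending the game and naming the winner that treats the teams alike and never punishes better play. Suppose that one team is weaker at everything, in the sense that its best chance $\rho$ in a sudden-death race is below $1/2$. Under a regularity condition that always holds for real-valued margins, we prove that the largest expected surprise of a game of expected length at most $N$ is asymptotic to $\sqrt{\rho vN}$, where $v$ is an explicit one-round variance. A race for a Snitch followed by a comeback chase attains this value. Conversely, every asymptotically optimal game either eliminates the underdog or brings it to even odds within $o(N)$ rounds, and surprise of order $\sqrt N$ is impossible without single rounds that move the belief by a constant. We also find the sharp constants for a fixed length and for the random length of Quidditch. In unbalanced Quidditch, a Snitch whose reward grows linearly with time is asymptotically optimal among all fair rules, and it beats every constant reward by an unbounded factor.
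\end{abstract}

\section{Introduction}\label{sec:intro}

A match between a strong team and a weak one is usually dull. Playing longer makes it worse, because the law of large numbers reveals the winner before the match begins. A handicap for the weak team would help, but most games are expected to apply the same rules to both sides. Designers therefore add a ``Game Changer'': a valuable item, open to both teams, that can overturn a lead. The Golden Snitch in Quidditch is one example. Roshan and Baron Nashor play the same role in Multiplayer Online Battle Arena (MOBA) games.

Huang, Lu, Guo and Kong~\cite{snitch} asked what such an item should be worth when the goal is the audience's expected surprise~\cite{efk}, that is, the total movement of the win probability. They optimized one number, a constant reward, analytically for Quidditch and numerically for a MOBA model. They left unstructured games and dynamic rewards as open directions.

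Behind these directions lies a more basic question: is a Game Changer the right tool at all? A designer can also change how points are counted, let advantages snowball or fade, and decide when the match stops. We ask how much surprise all of these tools can produce together, and what the best game looks like.

\paragraph{This paper} We answer both questions for long games with i.i.d.\ rounds of known law. Section~\ref{sec:prob} defines \emph{fair} games, those that are symmetric in the teams and monotone in performance. Section~\ref{sec:results} finds the optimal surprise over this class and the structure of optimal games. Section~\ref{sec:apps} returns to Quidditch and MOBA games.

\paragraph{Results overview} Only two numbers matter, and both are computed from a single round. The \emph{Snitch index} $\rho$ is the weaker team's best chance in a race of the form ``first to perform this feat''. The \emph{round variance} $v$ is the largest variance of the indicator of a one-round event that favors a given team. We call the match-up \emph{lopsided} if $\rho<1/2$. For lopsided match-ups we assume a regularity condition, which is automatic when a round is described by one real number.
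\begin{itemize}
\item \textbf{Optimal surprise.} In a lopsided match-up the optimum is asymptotic to $\sqrt{\rho vN}$ for expected length at most $N$. It is asymptotic to $\rho\sqrt{2vn/\pi}$ for fixed length $n$, and to $\rho\sqrt{v/(2q)}$ when each round is the last with small probability $q$. If the teams are equal, or each is better at something, the same formulas hold with $1$ in place of $\rho$.
\item \textbf{A Snitch suffices.} In a lopsided match-up, all three values are attained asymptotically by awarding one Snitch for the feat that depends least on skill. A trailing team that holds the Snitch gets a comeback chase at even odds.
\item \textbf{A Game Changer is necessary.} In a lopsided match-up, every fair game with surprise of order $\sqrt N$ has, with constant probability, a round that moves the belief by a constant. When the designer controls the length, every asymptotically optimal game has the same opening: after $o(N)$ rounds the underdog's win probability is near $1/2$ with probability tending to $\rho$, and near $0$ otherwise.
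\item \textbf{Dynamic rewards.} In Quidditch with scoring probability $p<1/2$, a constant reward yields surprise at most $1+1/(1-2p)$. The reward $\lfloor(1-2p)(t-1)\rfloor$ in round $t$ yields $(1+o(1))\,p\sqrt{p(1-p)/(2q)}$ as $q\to0$, and no fair rule does better to first order.
\end{itemize}

\subsection{Related Work}

Ely, Frankel and Kamenica~\cite{efk} introduced the surprise objective. Besides~\cite{snitch}, the closest design result is that of Huang et al.~\cite{bonus}. They optimize a last-round bonus in a game with a fixed number of win/lose rounds, and find that for known strengths it should be about the favorite's expected lead. Our dynamic Snitch applies their prescription at every possible ending time. Both papers optimize within a one-parameter family of rules.

Mertens and Zamir~\cite{mz} found the asymptotic maximal variation of an unconstrained bounded martingale. De Meyer~\cite{demeyer} explained their Gaussian answer by writing the variation as a covariance, a device we borrow. O'Donnell and Servedio~\cite{os} bound the influence of a monotone Boolean function by the square root of its expected decision-tree depth; our bound $\sqrt{vN}$ for games that need not be symmetric is of this type. Entropy-based notions of an exciting game are optimized over win martingales in~\cite{bb,ghpr}, and~\cite{bblz} fits win martingales to market data. Our problem differs from these because the martingale must come from a symmetric rule applied to unequal teams.

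Our fairness axioms resemble the symmetry and honesty axioms of Hegarty, Martinsson and Wedin~\cite{hmw}. With win/lose rounds, a fair rule lets the underdog win with probability at most $p$; see Mossel, Neeman and Tamuz~\cite{mnt}. If the length is also fixed, the winning set is an intersecting family. That special case of our main theorem can be derived from Russo's formula~\cite{russo} and the profile polytope of Erd\H{o}s, Frankl and Katona~\cite{profile}.

For general rounds, $\rho$ is an analogue of the ultimate categorical independence ratio of Brown, Nowakowski and Rall~\cite{bnr}, and the sudden-death race corresponds to their lower bound. T\'oth~\cite{toth} determined that ratio. Our Lemma~\ref{lem:win} is an ordered, weighted form of her theorem, for which we give a short direct proof. These results bound the probability of winning, whereas we need to control the whole belief curve. Our tool for this, the \emph{ceiling}, is close in spirit to the containment of intersecting families in juntas~\cite{df,fr}. It applies to continuous margins and unbounded stopping times, and it gives polynomial error terms.

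\section{Problem Statement: Fair Games}\label{sec:prob}

The teams are Gryffindor (G) and Slytherin (S). Round $t$ produces a \emph{margin} $X_t\in\Omega$, which records G's performance minus S's in $d$ respects. Here $\Omega\subseteq\mathbb R^d\setminus\{0\}$ is a Borel set with $\Omega=-\Omega$. The margins are i.i.d.\ with a law $\mu$ known to the designer and the audience. Exchanging the teams replaces every $X_t$ by $-X_t$.

We order margins, and sequences of margins, coordinatewise. All sets and functions are Borel. A set $A$ is \emph{increasing} if $x\in A$ and $y\ge x$ imply $y\in A$. Let $H\subset\Omega$ consist of the margins whose first nonzero coordinate is positive. Then $H$ is increasing and $\Omega=H\sqcup(-H)$. We say that G \emph{takes} round $t$ if $X_t\in H$, and we assume throughout that $0<\mu(H)<1$.

\begin{definition}[Fair game]
A \emph{game} consists of a stopping time $\tau:\Omega^{\mathbb N}\to\{1,2,\dots,\infty\}$ and a set $W\subseteq\{\tau<\infty\}$ such that $W\cap\{\tau=t\}$ is determined by the first $t$ margins. G wins on $W$, and S wins on $\{\tau<\infty\}\setminus W$. The game is
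\begin{itemize}
\item \emph{neutral} if $\tau(-x)=\tau(x)$ for all $x$ and $\{\tau<\infty\}=W\sqcup(-W)$;
\item \emph{monotone} if $W$ is increasing;
\item \emph{fair} if it is neutral and monotone.
\end{itemize}
\end{definition}

The definition does not mention scores. The rules may maintain any state computed from the history, such as points, wealth or items. Monotonicity says that a winning team would still have won had it played better.

\subsection{Optimization Goal}

Let $\F_t$ be the audience's information after round $t$, which is generated by $X_1,\dots,X_t$. We write $\E_t$ and $\Cov_t$ for expectation and covariance given $\F_t$, and $\Delta Y_t=Y_t-Y_{t-1}$ for any process $Y$.

\begin{definition}[Surprise~\cite{efk}]
The \emph{belief} after round $t$ is $B_t=\Pr[\text{G wins}\mid\F_t]$. The \emph{expected surprise} is $\surp=\E\sum_{t\ge1}|\Delta B_t|$.
\end{definition}

We take the supremum of $\surp$ under three kinds of time constraint.
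\begin{itemize}
\item \textbf{Free length.} $\OPT_{\rm free}(N)$ is the supremum over fair games with $\E\tau\le N$.
\item \textbf{Fixed length.} $\OPT_{\rm fix}(n)$ is the supremum over fair games with $\tau\equiv n$.
\item \textbf{Quidditch clock.} The length $T$ is independent of the margins, with $\Pr[T=n]=q(1-q)^{n-1}$. In round $t$ the audience also learns whether $T=t$, and we add this to $\F_t$. The designer chooses a fair game $W_n$ of fixed length $n$ for every $n$, and $W_T$ names the winner. The supremum is $\OPT_{\rm clock}(q)$.
\end{itemize}

\subsection{Match-ups}

A \emph{feat} is an increasing set $A\subseteq\Omega$ with $A\cap(-A)=\emptyset$. G performs it when $X_t\in A$, and S performs it when $X_t\in-A$. Define
\[
\rho=\sup_{A\text{ a feat}}\frac{\mu(A)}{\mu(A)+\mu(-A)},\qquad
v=\sup_{U\subseteq\Omega\text{ increasing}}\mu(U)\bigl(1-\mu(U)\bigr),
\]
where feats with zero denominator are omitted. Since $H$ is a feat, $\rho\ge\mu(H)>0$ and $v>0$. The best feat may be rare. If the margins $2,1,-1,-2$ have probabilities $0.04,0.16,0.74,0.06$, then G takes a round with probability $0.2$, but the feat $\{2\}$ gives $\rho=0.4$.

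We call $\mu$
\begin{itemize}
\item \emph{balanced} if $X_1$ and $-X_1$ have the same law;
\item \emph{mixed} if there are feats $A,A'$ with $\mu(A)>\mu(-A)$ and $\mu(A')<\mu(-A')$;
\item \emph{lopsided} if $\rho<1/2$, in which case G is the underdog.
\end{itemize}
Up to exchanging the teams, this leaves only the boundary case in which $\rho=1/2$ and $\mu$ is not balanced. We do not treat that case.

\begin{definition}[Regularity]\label{def:reg}
The law $\mu$ is \emph{regular} if there are $K<\infty$ and $h:\Omega\to[-K,K]$ with $\int h\,d\mu=0$ and
\[
\int_A h\,d\mu\ge\mu(A)\bigl(1-\mu(A)\bigr)\qquad\text{for every increasing }A\subseteq\Omega.
\]
\end{definition}

In words, one bounded performance score is correlated with every kind of good news. Appendix~\ref{app:reg} proves the next claim, and shows that our main theorem can fail without regularity.

\begin{claim}\label{claim:reg}
The following laws are regular:
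\begin{enumerate}
\item every law with independent coordinates, with $K=d$, and so every law when $d=1$;
\item every finitely supported law whose support is connected when comparable points are joined;
\item every law whose density with respect to a regular law is bounded away from $0$ and $\infty$.
\end{enumerate}
\end{claim}

\subsection{Method Overview}

\paragraph{Step 1 (Surprise $\to$ covariance)} The surprise of a round is twice the covariance between the belief and the event that the belief rises. In a monotone game, this event has variance at most $v$.

\paragraph{Step 2 (Fairness $\to$ ceiling)} Consider an optimistic fan who thinks that G is slightly stronger than it is. The fan's belief $J_t$ lies above $B_t$, yet fairness keeps $J_0$ from exceeding $\rho$ by much. Whenever $J_t$ fluctuates, the fan is disappointed on average. Total disappointment is bounded, so $J_t$ fluctuates very little.

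\paragraph{Step 3 (Ceiling $\to$ upper bounds)} Almost all surprise must therefore come from the movement of $B_t$ inside $[0,J_t]$. Two potential functions bound this movement with the right constants.

\paragraph{Step 4 (Optimal design)} We build a fair game that meets the bounds. The near-equality case of Step 3 then describes all optimal games of free length.

\section{Results of Fair Games}\label{sec:results}

In all asymptotic statements $\mu$ is fixed, and implied constants may depend on it.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\gamma=1$ if $\mu$ is balanced or mixed, and let $\gamma=\rho$ if $\mu$ is lopsided and regular. In each of these cases, as $N,n\to\infty$ and $q\to0$,
\[
\OPT_{\rm free}(N)\sim\sqrt{\gamma vN},\qquad
\OPT_{\rm fix}(n)\sim\gamma\sqrt{\frac{2vn}{\pi}},\qquad
\OPT_{\rm clock}(q)\sim\gamma\sqrt{\frac{v}{2q}}.
\]
In the lopsided case, the Snitch-and-chase games of Section~\ref{sec:design} attain all three values asymptotically. If games are required to be monotone but not neutral, the formulas hold with $\gamma=1$.
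\end{theorem}

Thus treating lopsided teams alike costs a factor $\rho$ when the length is given, and a factor $\sqrt\rho$ when the designer controls it. The next theorem says when the Game Changer should act and what it should be worth.

\begin{theorem}[Size and timing]\label{thm:structure}
Let $\mu$ be lopsided and regular. For each $N$ take a fair game with $\E\tau\le N$, and suppose that $\surp\sim\sqrt{\rho vN}$. Then there are deterministic times $s_N=o(N)$ such that $B_{s_N}$ converges in distribution to a variable that equals $1/2$ with probability $\rho$ and $0$ otherwise. In particular, the underdog's chance of winning tends to $\rho/2$.
\end{theorem}

\begin{theorem}[Necessity]\label{thm:jump}
Let $\mu$ be lopsided and regular, and put $\eps_0=(1-2\rho)/K$. In every fair game that ends almost surely and that G wins with probability $w>0$,
\[
\Pr\Bigl[\,|\Delta B_t|>\frac{\eps_0w}{4}\text{ for some }t\Bigr]\ge\frac{\eps_0w^2}{17}.
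\]
Moreover, if $\E\tau\le N$ and $\surp\ge c\sqrt N$ with $c>0$, then $w\ge c^2$.
\end{theorem}

We prove the three theorems by following the four steps above.

\subsection{Surprise as a Covariance}

The increments of $B$ are orthogonal and vanish after time $\tau$. Cauchy--Schwarz therefore gives, for every game,
\begin{equation}\label{eq:cs}
\surp\le\sqrt{B_0(1-B_0)\,\E\tau},\qquad \E\sum_{t\le s}|\Delta B_t|\le\sqrt s .
\end{equation}

Now take a monotone game. For a law $\nu$ on $\Omega$, define
\[
b^\nu_t(x_1,\dots,x_t)=\nu^{\mathbb N}\{y:(x_1,\dots,x_t,y)\in W\}.
\]
This function is increasing and equals $\one_W$ on $\{\tau\le t\}$. We have $B_t=b_t^\mu(X_1,\dots,X_t)$. Put
\[
\xi_t=\one\{\Delta B_t>0\}-\Pr[\Delta B_t>0\mid\F_{t-1}].
\]
Given $\F_{t-1}$, the values of $X_t$ for which $\Delta B_t>0$ form an increasing set, which is empty if $\tau<t$. Since $\E_{t-1}\Delta B_t=0$, we obtain
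\begin{equation}\label{eq:xi}
\E_{t-1}\xi_t=0,\qquad \E_{t-1}\xi_t^2\le v\,\one\{\tau\ge t\},\qquad \E_{t-1}|\Delta B_t|=2\,\E_{t-1}[B_t\xi_t].
\end{equation}

For lower bounds we may test against any one-round event.

\begin{lemma}\label{lem:test}
Consider any game, possibly with the Quidditch clock. Let $U\subseteq\Omega$. Let $\chi_t\in\{-1,0,1\}$ be $\F_{t-1}$-measurable, with $\E\sum_t|\chi_t|<\infty$. Then
\[
\surp\ge2\,\E\Bigl[\one\{\text{G wins}\}\sum_t\chi_t\bigl(\one_U(X_t)-\mu(U)\bigr)\Bigr].
\]
\end{lemma}
\begin{proof}
Both $\Delta B_t$ and $\one_U(X_t)-\mu(U)$ have conditional mean zero. Hence
\[
\E|\Delta B_t|\ge\E\bigl[\chi_t\,\Delta B_t\,(2\cdot\one_U(X_t)-1)\bigr]=2\,\E\bigl[\chi_tB_t\,(\one_U(X_t)-\mu(U))\bigr].
\]
Replace $B_t$ by $\one\{\text{G wins}\}$ using the tower property, and sum over $t$.
\end{proof}

\subsection{The Ceiling}

We first show that no fair game gives the underdog better odds than a race for a feat.

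\begin{lemma}\label{lem:win}
Let $0\le r\le1/2$, and let $\nu$ be a law on $\Omega$ with $(1-r)\nu(A)\le r\,\nu(-A)$ for every feat $A$. Then $\nu^{\mathbb N}(W)\le r$ in every fair game.
\end{lemma}
\begin{proof}
Let $\psi(z)=z^+-r|z|=\max\{rz,(1-r)z\}$, which is subadditive. Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $\nu$.

For an increasing $f:\Omega\to[0,1]$, each set $A_s=\{x:f(x)>s\ge f(-x)\}$ is a feat. The positive and negative parts of $f(x)-f(-x)$ are $\int_0^1\one_{A_s}(x)\,ds$ and $\int_0^1\one_{A_s}(-x)\,ds$. Therefore
\begin{equation}\label{eq:one}
\E\,\psi\bigl(f(Y_1)-f(-Y_1)\bigr)=\int_0^1\bigl((1-r)\nu(A_s)-r\,\nu(-A_s)\bigr)\,ds\le0 .
\end{equation}

Let $\Gamma=b^\nu_n(Y_1,\dots,Y_n)-b^\nu_n(-Y_1,\dots,-Y_n)$. Negating one argument at a time writes $\Gamma$ as a sum of $n$ differences. Given the variables other than $Y_i$, the $i$th difference has the form $f(Y_i)-f(-Y_i)$ with $f$ increasing. Subadditivity and~\eqref{eq:one} give $\E\psi(\Gamma)\le0$, so $\E\Gamma^+\le r\,\E|\Gamma|\le r$. By neutrality, $\Gamma=1$ on $W\cap\{\tau\le n\}$. Hence $\nu^{\mathbb N}(W\cap\{\tau\le n\})\le r$, and we let $n\to\infty$.
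\end{proof}

\begin{definition}[Ceiling]
Let $\eps>0$. An \emph{$\eps$-ceiling} for a game is an adapted process $J$ such that, for all $t$,
\begin{enumerate}
\item $B_t\le J_t\le1$;
\item $\kappa_t:=J_{t-1}-\E_{t-1}J_t\ge0$;
\item $|\Cov_{t-1}(J_t,V)|\le\kappa_t/\eps$ for every bounded $\F_t$-measurable $V$ that, given $\F_{t-1}$, takes values in an interval of length one.
\end{enumerate}
\end{definition}

Every ceiling satisfies $\E\sum_t\kappa_t\le J_0\le1$. The constant process $J\equiv1$ is an $\eps$-ceiling for every $\eps$. The key fact is that fairness provides a much lower one.

\begin{lemma}[Ceiling lemma]\label{lem:ceiling}
Let $\mu$ be lopsided and regular, and let $0<\eps\le\eps_0=(1-2\rho)/K$. Every fair game that ends almost surely has an $\eps$-ceiling with
\[
J_0\le\rho+K\eps/2\le1/2\qquad\text{and}\qquad J_t=\one_W\text{ on }\{\tau\le t\}.
\]
\end{lemma}
\begin{proof}
Take $h$ from Definition~\ref{def:reg}. Since $K\eps<1$, the formula $d\nu=(1+\eps h)\,d\mu$ defines a probability law. Set $J_t=b_t^\nu(X_1,\dots,X_t)$. The margins still have law $\mu$, and only the forecast uses $\nu$. Integrating $b_t^\nu$ over its last argument against $\nu$ gives $b_{t-1}^\nu$, so
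\[
\kappa_t=\eps\,\E_{t-1}[J_t\,h(X_t)].
\]

Let $g:\Omega\to\mathbb R$ take values in an interval of length one, and let $A$ be increasing. The means of $g$ on $A$ and on its complement differ by at most one. Hence
\[
|\Cov_\mu(\one_A,g)|\le\mu(A)(1-\mu(A))\le\int_Ah\,d\mu .
\]
Integrating over the level sets of an increasing $f:\Omega\to[0,1]$ gives $|\Cov_\mu(f,g)|\le\int fh\,d\mu$. With $f=b_t^\nu(X_1,\dots,X_{t-1},\cdot)$, this proves properties 2 and 3. Thus $J$ is a bounded supermartingale that eventually equals $\one_W$. It follows that $J_t\ge\E_t\one_W=B_t$, which is property 1.

It remains to bound $J_0=\nu^{\mathbb N}(W)$. Put $\eta=K\eps$ and $r=\rho+\eta/2\le1/2$. Expanding gives
\[
r(1-\eta)(1-\rho)-(1-r)(1+\eta)\rho=\tfrac{\eta}{2}(1-2\rho)(1-2r)\ge0 .
\]
Every feat satisfies $\mu(A)\le\frac{\rho}{1-\rho}\mu(-A)$. Therefore
\[
(1-r)\nu(A)\le(1-r)(1+\eta)\frac{\rho}{1-\rho}\,\mu(-A)\le r(1-\eta)\mu(-A)\le r\,\nu(-A).
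\]
Lemma~\ref{lem:win} now gives $J_0\le r$.
\end{proof}

\subsection{Upper Bounds}

For a fair game in the lopsided case, use Lemma~\ref{lem:ceiling} with $\eps=\min\{\eps_0,N^{-1/4}\}$, where $N=n$ if the length is fixed. Whenever $\gamma=1$, including for games that are only monotone, use $J\equiv1$ and $\eps=1$. Either way we have an $\eps$-ceiling with
\begin{equation}\label{eq:choice}
J_0\le\gamma+O(N^{-1/4}),\qquad 1/\eps=O(N^{1/4}).
\end{equation}

\paragraph{Free length} Let $R_t=B_t/J_t\in[0,1]$, with $R_t=0$ if $J_t=0$. Define the potential
\begin{equation}\label{eq:phi}
\Phi_t=J_tR_t(1-R_t)=\tfrac14J_t-J_t\bigl(R_t-\tfrac12\bigr)^2 .
\end{equation}

\begin{lemma}\label{lem:free}
For a monotone game with $\E\tau<\infty$, an $\eps$-ceiling $J$, and an integer $s\ge0$,
\[
\E\sum_{t>s}|\Delta B_t|\le2\sqrt{\E\Phi_s}\,\Bigl(v\,\E\sum_{t=0}^{\tau-1}J_t+\frac1\eps\Bigr)^{1/2}+\frac2\eps .
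\]
\end{lemma}
\begin{proof}
Substituting $B_t=J_tR_t$ verifies the identity
\[
\Phi_t+J_t(\Delta R_t)^2=(1-2R_{t-1})B_t+R_{t-1}^2J_t .
\]
Given $\F_{t-1}$, the right side has mean at most $(1-2R_{t-1})B_{t-1}+R_{t-1}^2J_{t-1}=\Phi_{t-1}$. Summing and using $\Phi_t\ge0$ yields
\begin{equation}\label{eq:energy}
\E\sum_{t>s}J_t(\Delta R_t)^2\le\E\Phi_s .
\end{equation}
Next, $B_t=J_t\Delta R_t+R_{t-1}J_t$. Use~\eqref{eq:xi}, and apply property 3 of the ceiling to $V=\xi_t$ and to $V=\xi_t^2$. This gives
\begin{align}
\E_{t-1}|\Delta B_t|&\le2\,\E_{t-1}[J_t\,\Delta R_t\,\xi_t]+2\kappa_t/\eps,\label{eq:step}\\
\E_{t-1}[J_t\xi_t^2]&\le vJ_{t-1}\one\{\tau\ge t\}+\kappa_t/\eps.\label{eq:time}
\end{align}
By Cauchy--Schwarz,
\[
\E\sum_{t>s}J_t\,|\Delta R_t\,\xi_t|\le\Bigl(\E\sum_{t>s}J_t(\Delta R_t)^2\Bigr)^{1/2}\Bigl(\E\sum_{t\ge1}J_t\xi_t^2\Bigr)^{1/2}.
\]
Sum~\eqref{eq:step} over $t>s$, and apply~\eqref{eq:energy}, \eqref{eq:time} and $\E\sum_t\kappa_t\le1$.
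\end{proof}

Take $s=0$ and use $\Phi_0\le J_0/4$, $J_t\le1$ and~\eqref{eq:choice}. If $\E\tau\le N$, then
\[
\surp\le\sqrt{J_0\,(vN+1/\eps)}+2/\eps\le\sqrt{\gamma vN}+O(N^{1/4}).
\]

\paragraph{Fixed length} Let $M_t=\xi_1+\dots+\xi_t$. By~\eqref{eq:xi} and the tower property,
\begin{equation}\label{eq:dual}
\surp=2\,\E[B_nM_n]\le2\,\E[J_nM_n^+].
\end{equation}
For real $k\ge1$ let $g_k(y)=\E(y+\sqrt{vk}\,\zeta)^+$, where $\zeta$ is standard normal. The function $g_k$ is $1$-Lipschitz and satisfies $g_k(y)\ge y^+$. Its second derivative is the centered normal density of variance $vk$, and $\partial_kg_k=\frac v2g_k''$. In particular, $|g_k'''|=O(1/k)$ and $|\partial_k^2g_k|=O(k^{-3/2})$, uniformly in $y$. If $|\xi|\le1$, $\E\xi=0$ and $\E\xi^2\le v$, Taylor's theorem in $y$ and then in $k$ gives
\[
\E g_k(y+\xi)\le g_k(y)+\tfrac v2g_k''(y)+O(1/k)\le g_{k+1}(y)+O(1/k).
\]

Put $V_t=g_{n+1-t}(M_t)\ge0$. Given $\F_{t-1}$, it takes at most two values, at distance at most one. Properties 2 and 3 of the ceiling give
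\[
\E_{t-1}[J_tV_t]\le J_{t-1}\E_{t-1}V_t+\frac{\kappa_t}\eps\le J_{t-1}V_{t-1}+O\Bigl(\frac1{n+1-t}\Bigr)+\frac{\kappa_t}\eps .
\]
Sum over $t\le n$. Since $V_n\ge M_n^+$ and $V_0=\sqrt{v(n+1)/(2\pi)}$, inequalities~\eqref{eq:dual} and~\eqref{eq:choice} show that for all $n\ge1$,
\begin{equation}\label{eq:fix}
\surp\le J_0\sqrt{\frac{2v(n+1)}\pi}+O(1+\log n)+\frac2\eps\le\gamma\sqrt{\frac{2vn}\pi}+O(n^{1/4}).
\end{equation}

\paragraph{Quidditch clock} Let $B^{(n)}$ be the belief process of the fixed-length game $W_n$. Split round $t$ in two: first reveal $X_t$, and then reveal whether $T=t$. By the triangle inequality, this can only increase the surprise. On $\{T\ge t\}$, the first part moves the belief by
\[
\sum_{n\ge t}q(1-q)^{n-t}\,\Delta B_t^{(n)}.
\]
The second part reveals an event of conditional probability $q$, so its expected absolute move is at most $2q$. Multiply by $\Pr[T\ge t]=(1-q)^{t-1}$ and sum over $t$ to get
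\[
\surp\le2+\sum_{n\ge1}\Pr[T=n]\,\surp(W_n).
\]
As $q\to0$, the variable $qT$ has mean one and converges in distribution to a standard exponential. Hence $\E\sqrt T\sim\frac12\sqrt{\pi/q}$ and $\E T^{1/4}\le q^{-1/4}$. Now~\eqref{eq:fix} gives $\surp\le(1+o(1))\gamma\sqrt{v/(2q)}$, uniformly over designs. This proves all upper bounds in Theorem~\ref{thm:main}.

\subsection{Optimal Design}\label{sec:design}

Fix $0<\delta<\min\{\gamma,v\}$. The design has two parts, an opening and a chase.

\paragraph{The chase} Choose an increasing $U\subseteq\Omega$ such that $u=\mu(U)$ satisfies $v':=u(1-u)\ge v-\delta$. For a sequence $y$ of margins, seen from the chasing team's side, let
\[
Z_k(y)=\sum_{i\le k}\bigl(\one_U(y_i)-u\bigr).
\]
Thus the chaser tries to beat G's average pace. The chase stops at a time $\sigma$, which is either a constant or the first $k$ with $|Z_k|\ge b$, for a given $b>0$. It succeeds on $Q^+=\{\sigma<\infty,\ Z_\sigma>0\}$ and fails on $Q^-=\{\sigma<\infty,\ Z_\sigma\le0\}$. Raising $y$ raises the whole path $Z$, so for either choice of $\sigma$ the sets $Q^+$ and $-Q^-$ are increasing.

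When G chases, $Z$ is a centered random walk with step variance $v'$. The central limit theorem and uniform integrability give
\begin{equation}\label{eq:clt}
\E|Z_k|\sim\sqrt{2v'k/\pi}.
\end{equation}
For the barrier version, optional stopping gives
\begin{equation}\label{eq:wald}
\E Z_\sigma=0,\qquad \E|Z_\sigma|\ge b,\qquad \E\sigma\le(b+1)^2/v'.
\end{equation}
When S chases, the steps have mean $\beta=\mu(-U)-u$. If $\beta=0$, the walk has the same law as before. Otherwise optional stopping gives $\E\sigma\le(b+1)/|\beta|$. So for large $b$, the bound on $\E\sigma$ in~\eqref{eq:wald} holds for either chaser.

\paragraph{The opening} Suppose that $\mu$ is lopsided or mixed. The first $m$ rounds, with $m$ odd, award two prizes: the \emph{Snitch} and the \emph{lead}. G receives them on increasing sets $C,L\subseteq\Omega^m$ respectively, where $\Omega^m=C\sqcup(-C)=L\sqcup(-L)$.
\begin{itemize}
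\item \textbf{Lopsided.} Choose a feat $A$ with $\mu(A)/(\mu(A)+\mu(-A))>\rho-\delta$. The first team to perform $A$ catches the Snitch. If neither does, it goes to the team that took round~1. The lead goes to the team that takes more of the $m$ rounds. Raising the margins cannot remove a feat of G or create one for S, so $C$ is increasing. As $m\to\infty$, $\Pr[C]$ tends to $\mu(A)/(\mu(A)+\mu(-A))$. Also $\Pr[L]\to0$, because $\mu(H)\le\rho<1/2$.
\item \textbf{Mixed.} Take $A,A'$ as in the definition. The Snitch goes to the team that performs $A$ more often, and the lead to the team that performs $A'$ more often. Ties go to the team that took round~1. Then $\Pr[C]\to1$ and $\Pr[L]\to0$.
\end{itemize}
In both cases we can fix $m$ so that $a:=\Pr[C\setminus L]\ge\gamma-\delta$ and $\Pr[L]\le\delta$.

\begin{definition}[Snitch-and-chase game]
Play the opening. A team that holds both prizes wins at once. Otherwise the holder of the Snitch starts a chase in round $m+1$. It wins if the chase succeeds and loses if the chase fails.
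\end{definition}

These rules do not refer to the names of the teams, so the game is neutral. Its winning set is
\[
W=\bigl((C\cap L)\times\Omega^{\mathbb N}\bigr)\ \cup\ \bigl(C\times Q^+\bigr)\ \cup\ \bigl(L\times(-Q^-)\bigr).
\]
This is a union of increasing sets, so the game is fair. Apply Lemma~\ref{lem:test} with $\chi_t=1$ in the rounds of a chase by G, and $\chi_t=0$ otherwise. With $Z$ denoting G's chase, we get
\begin{equation}\label{eq:lower}
\surp\ge2a\,\E Z_\sigma^+=a\,\E|Z_\sigma|.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
First let $\mu$ be lopsided or mixed.

For free length, use the barrier $b=\sqrt{v'(N-m)/(a+\delta)}-1$. A chase occurs with probability at most $a+\delta$, so $\E\tau\le N$ for large $N$. By~\eqref{eq:wald} and~\eqref{eq:lower}, $\surp\ge ab$. Since $a/\sqrt{a+\delta}$ increases with $a$,
\[
\liminf_{N\to\infty}\frac{\surp}{\sqrt N}\ge(\gamma-\delta)\sqrt{\frac{v-\delta}{\gamma}} .
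\]

For fixed length, use $\sigma=n-m$, and play out the remaining rounds if the opening decides the game. Then~\eqref{eq:clt} and~\eqref{eq:lower} give $\surp\ge(1-o(1))\,a\sqrt{2v'n/\pi}$.

For the clock, let $W_n$ be this fixed-length game when $n>m$, and let round~1 decide when $n\le m$. Apply Lemma~\ref{lem:test} with $\chi_t=1$ exactly when the opening lies in $C\setminus L$ and $m<t\le T$. This gives
\[
\surp\ge a\,\E|Z_{(T-m)^+}|\sim a\sqrt{2v'/\pi}\;\E\sqrt T\sim a\sqrt{v'/(2q)}.
\]
Letting $\delta\to0$ proves the three lower bounds.

If neutrality is not required, skip the opening and let G chase. This game is monotone, and the same estimates hold with $m=0$ and $a=1$. Finally, if $\mu$ is balanced, then $\mu(H)=1/2$ and $v=1/4$. With $U=H$ we have $Z_k(-y)=-Z_k(y)$. So G's chase is itself a fair game, once a tie $Z_\sigma=0$ is awarded to the team that took round~1. Ties do not affect~\eqref{eq:lower}, and again $a=1$.
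\end{proof}

\subsection{Size and Timing of the Game Changer}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take the ceiling of Lemma~\ref{lem:ceiling}, chosen as in~\eqref{eq:choice}. We have $\Phi_0\le\rho/4+o(1)$ and $\surp\sim\sqrt{\rho vN}$. Lemma~\ref{lem:free} with $s=0$ therefore forces $\E\sum_{t=0}^{\tau-1}J_t\ge(1-o(1))N$. Since $\E\tau\le N$, and $J_t\in\{0,1\}$ for $t\ge\tau$,
\[
\sum_{t\ge0}\E[J_t(1-J_t)]\le\E\sum_{t=0}^{\tau-1}(1-J_t)\le\eta_NN
\]
for some positive $\eta_N\to0$. So there is an integer $s=s_N\in[0,\sqrt{\eta_N}\,N]$ with
\begin{equation}\label{eq:settled}
\E[J_s(1-J_s)]\le\sqrt{\eta_N}.
\end{equation}

By~\eqref{eq:cs}, the first $s$ rounds produce only $o(\sqrt N)$ surprise. Lemma~\ref{lem:free}, applied at this $s$, then forces $\E\Phi_s\ge\rho/4-o(1)$. On the other hand, $\E J_s\le J_0\le\rho+o(1)$. By~\eqref{eq:phi}, these two bounds imply
\[
\E J_s\to\rho\qquad\text{and}\qquad\E\bigl[J_s(R_s-\tfrac12)^2\bigr]\to0 .
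\]
The first limit and~\eqref{eq:settled} show that $J_s$ converges in distribution to a Bernoulli variable of mean $\rho$. The second limit gives $\E(B_s-J_s/2)^2\to0$, because $J_s^2\le J_s$. This proves the claim about $B_s$. Finally, $B_0=\E B_s\to\rho/2$.
\end{proof}

\subsection{Necessity of a Game Changer}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Use Lemma~\ref{lem:ceiling} with $\eps=\eps_0$, so that $\E\sum_t\kappa_t\le J_0\le1/2$. Put $\delta=\eps_0w/4$. Write $\Delta B_t$ as its truncation to $[-\delta,\delta]$ plus a remainder of absolute value $(|\Delta B_t|-\delta)^+$. Apply property 3 to the truncation divided by $2\delta$, and use $|J_t-\E_{t-1}J_t|\le1$ for the remainder. This gives
\[
\E_{t-1}[J_tB_t]-J_{t-1}B_{t-1}\le\Cov_{t-1}(J_t,\Delta B_t)\le\frac{2\delta\kappa_t}{\eps_0}+\E_{t-1}(|\Delta B_t|-\delta)^+ .
\]
Now $J_tB_t\to\one_W$ almost surely, while $J_0B_0\le w/2$. Summing over $t$ yields
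\begin{equation}\label{eq:excess}
\E\sum_t(|\Delta B_t|-\delta)^+\ge\frac w2-\frac{\delta}{\eps_0}=\frac w4 .
\end{equation}
In particular, $\delta<1$.

Let $t^*$ be the first round with $|\Delta B_t|>\delta$. Earlier rounds contribute nothing to~\eqref{eq:excess}, and round $t^*$ contributes at most $1$. For later rounds, use $(z-\delta)^+\le z^2/(4\delta)$ and $\E[\sum_{t>t^*}(\Delta B_t)^2\mid\F_{t^*}]\le1/4$. We obtain
\[
\frac w4\le\Pr[t^*<\infty]\Bigl(1+\frac1{16\delta}\Bigr)\le\frac{17}{16\delta}\Pr[t^*<\infty],
\]
which is the stated bound. The last assertion of the theorem follows from~\eqref{eq:cs}.
\end{proof}

Balanced match-ups behave differently. Their asymptotically optimal free-length game in Section~\ref{sec:design} is a simple random walk between two barriers, and every round moves the belief by only $O(N^{-1/2})$.

\section{Quidditch and MOBA Games}\label{sec:apps}

\subsection{Dynamic Rewards in Quidditch}

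The Quidditch model of~\cite{snitch} is the clock model with $\Omega=\{-1,1\}$ and $\mu(\{1\})=p\le1/2$. Each round $t<T$ is a goal, and $D_t=X_1+\dots+X_t$ is the score difference. The last margin $X_T$ says who catches the Snitch. Suppose that a catch in round $t$ is worth an integer $x_t\ge0$. Then G wins if $D_{T-1}>x_T$, or if $|D_{T-1}|\le x_T$ and $X_T=1$. Every such rule is fair, and~\cite{snitch} studies the case of constant $x_t$. Here $\rho=p$ and $v=p(1-p)$.

\begin{corollary}
Fix $0<p\le1/2$. As $q\to0$, the reward $x_t=\lfloor(1-2p)(t-1)\rfloor$ achieves $\surp\sim\OPT_{\rm clock}(q)$. If $p<1/2$, this value is asymptotic to $p\sqrt{p(1-p)/(2q)}$, whereas every constant reward has $\surp\le1+1/(1-2p)$ for every $q$.
\end{corollary}
\begin{proof}
Take $U=\{1\}$, so that $D_t=2Z_t-(1-2p)t$. Since $D_{t-1}$ is an integer, $D_{t-1}\ge-x_t$ holds exactly when $Z_{t-1}\ge0$. So G can win only if $Z_{T-1}\ge0$, and it does win if also $X_T=1$. Lemma~\ref{lem:test} with $\chi_t=\one\{t\le T\}$ gives
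\[
\surp\ge2\,\E[\one\{\text{G wins}\}Z_{T-1}]-2\ge p\,\E|Z_{T-1}|-2\sim p\sqrt{v/(2q)}.
\]
If $p=1/2$, then G wins whenever $Z_{T-1}>0$, and the factor $p$ becomes $1$. Both values match Theorem~\ref{thm:main}.

Now let $p<1/2$ and let the reward be constant. Before the catch, the belief is an increasing function $b_j\in[0,1]$ of the score difference $j$. The expected number of rounds that start at any given $j$ is at most $1/(1-2p)$, which is the expected number of visits of the unstopped walk to its starting point. Goals therefore contribute at most
\[
\frac1{1-2p}\sum_{j\in\mathbb Z}\bigl(p(b_{j+1}-b_j)+(1-p)(b_j-b_{j-1})\bigr)\le\frac1{1-2p}.
\]
The catch contributes at most $1$.
\end{proof}

\subsection{MOBA Games}

Independent margins do not rule out snowballing. Consider the MOBA model of~\cite{snitch}, with rating ratio $\lambda>1$ in favor of S and with equal initial wealth. Let $\Psi$ be the symmetric distribution function given by $\Psi(z)=1/(1+e^{-\theta(e^z-1)})$ for $z\ge0$. Let $X_t+\log\lambda$ have distribution function $\Psi$. If the teams have wealth $w_G$ and $w_S$, award a teamfight to G when
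\[
X_t+\log(w_G/w_S)>0,
\]
and break ties by the sign of $X_t$. This reproduces the teamfight probabilities of~\cite{snitch}.

Fix the schedule, meaning which rounds are teamfights and which one ends the game. By induction on $t$, raising the margins can only raise $w_G$, lower $w_S$, and enlarge the set of fights that G wins. So the game is fair for every nonnegative Game Changer reward.

The margins are real and continuous, so $\mu$ is regular and $v=1/4$. To compute $\rho$, assume $\theta\ge2$, which covers the fitted values $9.41$ and $5.85$ in~\cite{snitch}. For $z\ge0$, the hazard rate of $\Psi$ is $\theta e^z\Psi(z)$ at $z$ and $\theta e^z(1-\Psi(z))$ at $-z$. The first expression increases with $z$. The second has logarithmic derivative $1-\theta e^z\Psi(z)\le0$. Hence the hazard rate increases on $\mathbb R$, and
\[
\frac{\Pr[X_1>z]}{\Pr[X_1<-z]}=\frac{1-\Psi(z+\log\lambda)}{1-\Psi(z-\log\lambda)}
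\]
is largest over $z\ge0$ at $z=0$. Theorem~\ref{thm:main} gives, over all fair redesigns with these margins,
\[
\rho=\frac1{1+e^{\theta(\lambda-1)}},\qquad\OPT_{\rm free}(N)\sim\tfrac12\sqrt{\rho N}.
\]

In~\cite{snitch} the schedule is random and is revealed during play, which lies outside our definition of a game. A weaker bound still applies. For a schedule independent of the margins, Lemma~\ref{lem:win} holds for each realization, so $B_0\le\rho$. Then~\eqref{eq:cs} gives $\surp\le\sqrt{\rho(1-\rho)N}$. Random scheduling can thus improve on our design by at most a factor of two asymptotically.

\section{Conclusion and Discussion}\label{sec:con}

For regular lopsided match-ups with i.i.d.\ rounds, the Game Changer can be derived from the goal of surprise. A fair game needs large single-round swings to reach surprise of order $\sqrt N$, and one Snitch followed by a chase reaches the best constant. The resulting design ties the Snitch to the feat at which the underdog is least disadvantaged. When the designer controls the length, the Snitch should be settled early and should be worth just enough to restore even odds.

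The results are asymptotic, and they do not identify the best rule for a short game. They leave open the unbalanced boundary case $\rho=1/2$. They also leave open the exact constant when the rules may use their own chance moves during play, as in a random MOBA schedule.

Our designs are tuned to $\mu$, and some tuning is unavoidable. With a fixed number of win/lose rounds, Russo's formula gives $\surp=2p(1-p)\frac{d}{dp}\Pr_p[W]$ for a monotone game. The integral of the surprise over $p\in[0,1]$ is therefore at most $1/2$, whatever the length. Finding the best single rule for a population of match-ups with general margins is a natural next problem.

\appendix
\section{Regularity}\label{app:reg}

\begin{proof}[Proof of Claim~\ref{claim:reg}]
(1) Write $X=(X^1,\dots,X^d)$ for a margin, and let $h_i(x)=\Pr[X^i<x^i]-\Pr[X^i>x^i]$. Then $|h_i|\le1$ and $h_i$ has mean zero. Let $\tilde X^i$ be an independent copy of $X^i$. For an upper half-line $I$, antisymmetry gives
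\[
\E[h_i(X)\one_I(X^i)]=\E[\operatorname{sgn}(X^i-\tilde X^i)\one_I(X^i)]=\Pr[X^i\in I]\,\Pr[X^i\notin I].
\]
When the other coordinates are fixed, the section of an increasing set $A$ is almost surely such a half-line, up to a null set. So $\int_Ah_i\,d\mu=\E\,\mathrm{Var}_i(\one_A)$, where $\mathrm{Var}_i$ is the variance over coordinate $i$. The Efron--Stein inequality states that $\mathrm{Var}(f)\le\sum_i\E\,\mathrm{Var}_i(f)$ for independent coordinates. Hence $h=\sum_ih_i$ works.

(2) For $x$ in the support, let $\mu(\{x\})h(x)$ be the number of support points strictly below $x$ minus the number strictly above $x$. Set $h=0$ elsewhere. Then $h$ has mean zero. For increasing $A$, the integral $\int_Ah\,d\mu$ counts the comparable pairs of support points with exactly one member in $A$. By connectivity, this count is at least one when $0<\mu(A)<1$.

(3) Suppose that $h$ works for $\mu$, and that $d\mu'=g\,d\mu$ with $1/c\le g\le c$. Then $h'=c^2h/g$ is bounded and has mean zero under $\mu'$. Moreover, $\int_Ah'\,d\mu'\ge c^2\mu(A)\mu(\Omega\setminus A)\ge\mu'(A)\mu'(\Omega\setminus A)$.
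\end{proof}

\paragraph{Regularity cannot be dropped} Let $P=\{(1,1,-1),(1,-1,1),(-1,1,1)\}$ and $0<p<1/2$. In $\mathbb R^6$, let $\Omega_1$ be a copy of $P\cup(-P)$ in the first three coordinates, and let $\Omega_2$ be a copy in the last three. In each copy, give mass $p/6$ to each point of $P$ and mass $(1-p)/6$ to each point of $-P$.

No point of $\Omega_1$ is comparable with a point of $\Omega_2$. So $\Omega_1$ is increasing in $\Omega=\Omega_1\cup\Omega_2$, and $v=1/4$. Within a copy, a feat is either a subset of $P$ or a set $\{-x,y,z\}$ with $P=\{x,y,z\}$. Hence $\rho=(1+p)/3<1/2$. Taking a set of the second kind in both copies gives a feat that exactly one team performs in every round, and G performs it with probability $\rho$.

Award one Snitch for this feat in round~1 and another in round~2. The holder of the first Snitch wins if more than half of the remaining $n-2$ margins lie in $\Omega_1$. Otherwise the holder of the second wins. Negating or raising a margin does not change its copy, so this game is fair. Different teams hold the Snitches with probability $2\rho(1-\rho)$. Apply Lemma~\ref{lem:test} with $U=\Omega_1$. For $3\le t\le n$, take $\chi_t=1$ if G holds only the first Snitch and $\chi_t=-1$ if G holds only the second, and take $\chi_t=0$ in all other cases. This gives
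\[
\surp\ge(1-o(1))\,2\rho(1-\rho)\sqrt{2vn/\pi},
\]
which exceeds the value $\rho\sqrt{2vn/\pi}$ of the regular case by the factor $2(1-\rho)>1$.

\end{document}
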